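# Which Capacity Allocations Are Optimal for Some Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coupled linear systems whose sensors share a channel, and allocate the sampling rates so as to minimize the steady-state mean squared estimation error. We work in the fast-sampling limit, with real-valued rates. Chen, Belabbas and Başar showed that under weak coupling the optimal rates are nondecreasing in the capacity. We ask which laws the optimal rates obey when nothing is known about the coupling. We first prove a square-root law: if the samples of a sensor that runs above its minimum rate are compressed by a factor $k>1$, its optimal rate grows by a factor larger than $\sqrt k$. We then prove converses, in which the dimensions of the subsystems and of their outputs are unrestricted. A single inequality decides whether two distinct interior allocations are optimal for a common network, and it shows that $\sqrt k$ is best possible. A linear matrix inequality decides the same question for any finite list of distinct allocations, if the answer must persist under small changes of the sample sizes. For samples of equal size, every continuous allocation curve on a bounded interval of capacities is a uniform limit of optimal ones. Finally, deciding whether the optimal allocation is monotone on a given interval is coNP-hard.

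## I. Introduction

A network manager who has divided a channel optimally among several sensors must divide it again whenever the channel or the sensors change. The capacity may be raised, for instance, or one sensor may begin to compress its samples. This paper determines what can be said about the new optimal allocation without a model of the network.

We use the model of Chen, Belabbas and Başar [1]. They show that, as the scheduling period tends to zero, giving $r_i$ slots per period to sensor $i$ yields the estimation error of the system

$$
S_i:\quad\begin{cases}dx_i=\big(A_ix_i+\epsilon\sum_{j\ne i}A_{ij}x_j\big)\,dt+G_i\,dw_i,\\ dz_i=\sqrt{r_i}\,c_i^\top x_i\,dt+d\nu_i,\end{cases}\qquad i=1,\dots,N, \tag{1}
$$

where the $w_i$ and $\nu_i$ are independent standard Brownian motions. They assume that all samples have the same size. For fixed subsystems, a bounded range of capacities and small $\epsilon$, they prove that each optimal rate is nondecreasing in the capacity. We allow any coupling, let a sample of sensor $i$ occupy $p_i$ units of capacity, and pose the **inverse allocation problem**: given several lists of sample sizes and an allocation for each, is there one network for which all these allocations are optimal?

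Work on the direct problem has concentrated on computing an optimum. Rate allocation is a convex problem [2], [3], whereas selecting a subset of sensors is NP-hard [4]. The work closest to ours, besides [1], is that of Liang, Mu and Syrgkanis [5]. For a static Gaussian model with a scalar target, they give sufficient conditions for the optimal allocation to be monotone in the budget, and examples in which it is not. They also relate the question to consumer theory.

Several of our ideas have classical antecedents. In stratified sampling, the optimal number of samples from a stratum is proportional to the inverse square root of their cost [6]. We show that this rule survives, as an inequality, under arbitrary dynamics and coupling. Convexity alone does not even give the sign of the response, as Giffen goods show. The curvature criterion of Milleron and of Mitjushin and Polterovich (see [7, Ch. 4]) can supply the sign, and our contribution is the sharp rate and its converse. The inverse problem is modeled on Afriat's theorem [8] and the Sonnenschein–Mantel–Debreu theorem [7, Ch. 17]. The matrices in its solution are of the Löwner type studied by Agler, McCarthy and Young [9]. Static Bayesian A-optimal design is equivalent to a group lasso [10], and lasso paths can have exponentially many pieces [11]. The encoding of satisfiability by univariate polynomials with short programs goes back to [12], [13]. To our knowledge, neither the inverse allocation problem nor the complexity of monotonicity has been studied for (1).

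Section II formulates the problem. In Section III, we derive an identity between the solutions of two Riccati equations, and deduce the square-root law. In Section IV, we show that this identity accounts for all restrictions on optimal allocations, apart from boundary cases. Section V returns to samples of equal size.

**Definitions and notations.** We write $\mathbf 1$ for the vector of ones and $|r|:=\sum_i r_i$ for a positive vector $r$. For symmetric matrices, $P>0$ and $P\ge0$ refer to definiteness, and $P(k,l)$ is an entry of $P$. We set $\operatorname{Sp}[\sigma]:=\{\gamma\in\mathbb R^N:\gamma_i\ge0,\ \sum_i\gamma_i=\sigma\}$. For matrix-valued functions on $[0,\infty)$, we set $\langle u,v\rangle:=\int_0^\infty\operatorname{tr}(uv^\top)\,dt$. Rational numbers are encoded in binary.

## II. Problem Formulation

### A. Allocation with unequal sample sizes

Let $N\ge2$. Let $A$ be the drift matrix of (1), and let $G:=\operatorname{diag}(G_i)$ and $c:=\operatorname{diag}(c_i)$. Denote the $i$-th block column of $c$ by $\hat c_i$. By a **network** we mean a system (1) that satisfies the following assumption.

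**Assumption 1.** The pair $(A,c)$ is observable, each $G_i$ is nonsingular, and each $c_i$ is nonzero.

For a positive vector $r$, let $\Sigma_r>0$ be the stabilizing solution of

$$
A\Sigma_r+\Sigma_rA^\top-\Sigma_rC_r\Sigma_r+GG^\top=0,\qquad C_r:=\sum_ir_i\hat c_i\hat c_i^\top. \tag{2}
$$

Thus $A_r:=A-\Sigma_rC_r$ is Hurwitz, and $\Sigma_r$ is analytic in $r$ by the implicit function theorem. The estimation error and the marginal value of sensor $i$ are

$$
\eta(r):=\operatorname{tr}\Sigma_r,\qquad d_i(r):=-\partial\eta(r)/\partial r_i.
$$

Fix $r_{\min}>0$. An **allocation** is a real vector with all $r_i\ge r_{\min}$, and it is **interior** if all these inequalities are strict. Given positive sample sizes $p$ and a capacity $\rho\ge r_{\min}|p|$, let $r^*(p,\rho)$ be the allocation that minimizes $\eta$ subject to $p^\top r\le\rho$.

We will see in Section III-A that $d_i>0$ and that $\eta$ is strictly convex. Hence $r^*$ is unique and continuous. By the Karush–Kuhn–Tucker conditions, an allocation $r$ equals $r^*(p,\rho)$ if and only if $p^\top r=\rho$ and, for some $\mu>0$,

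$$
d_i(r)\le\mu p_i\ \text{ for all } i,\quad\text{with equality if } r_i>r_{\min}. \tag{3}
$$

The **optimal allocation map** of [1] and its support are

$$
f(\sigma):=r^*(\mathbf 1,\sigma+Nr_{\min})-r_{\min}\mathbf 1\in\operatorname{Sp}[\sigma],\qquad \mathcal F(\sigma):=\{i:f_i(\sigma)>0\}.
$$

The map $\mathcal F$ is a **filtration** if it is nondecreasing under inclusion. Monotonicity of $f$ can fail for very simple networks.

**Example 1.** Let $dx_1=\epsilon x_2\,dt+\epsilon^2dw_1$ and $dx_2=dw_2$, with $c_1=1/\epsilon$ and $c_2=1$. The sensors measure a position $x_1/\epsilon$ and a velocity $x_2$. Solving (2) in these coordinates gives

$$
\lim_{\epsilon\to0}\eta(r)=\frac{\sqrt{r_2+2\sqrt{r_1}}}{r_2+\sqrt{r_1}}.
$$

For this limiting cost, $d_2/d_1=r_2+3\sqrt{r_1}$. With $p=\mathbf 1$, the interior optima therefore lie on the curve $r_2=1-3\sqrt{r_1}$, along which $r_1$ falls as the capacity grows.

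### B. Star networks

Our converse results use only the following networks. The parameter $\epsilon>0$ is arbitrary and fixed, and is rational in statements about computation.

**Definition 1.** A network is a **star** if the $c_i$ and $G_i$ are square and nonsingular, the $A_i$ are Hurwitz, $A_{ij}=0$ for $j\ne1$, and $\|A_{i1}\|\le1$.

A star satisfies the observability and regularity assumptions of [1], because its $c_i$ are invertible. Our constructions, like Example 1, are consistent with [1], where $\epsilon$ is chosen after the subsystems.

## III. The Square-Root Law

### A. On pairs of algebraic Riccati equations

Define functions of $t\ge0$ by

$$
u_0(r):=e^{A_rt}G,\qquad u_i(r):=e^{A_rt}\Sigma_r\hat c_i,\quad i=1,\dots,N.
$$

**Lemma 1.** *For all positive $r$ and $s$, we have $d_i(r)=\|u_i(r)\|^2>0$ and*

$$
\eta(s)=\langle u_0(r),u_0(s)\rangle+\sum_ir_i\langle u_i(r),u_i(s)\rangle. \tag{4}
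$$

*Proof.* Differentiating (2) gives a Lyapunov equation for $\partial\Sigma_r/\partial r_i$, whose solution is $-\int_0^\infty u_i(r)u_i(r)^\top dt$. This proves the first claim. Next, equation (2) at $s$ can be written as

$$
A_r\Sigma_s+\Sigma_sA_s^\top+GG^\top+\Sigma_rC_r\Sigma_s=0.
$$

Since $A_r$ and $A_s$ are Hurwitz,

$$
\Sigma_s=\int_0^\infty e^{A_rt}\big(GG^\top+\Sigma_rC_r\Sigma_s\big)e^{A_s^\top t}\,dt. \tag{5}
$$

Taking traces gives (4). ∎

**Proposition 1.** *Let $r\ne r'$ be positive, and let $d:=d(r)$ and $d':=d(r')$. Then*

$$
\sum_i\Big[(r_i+r_i')\sqrt{d_id_i'}-r_id_i-r_i'd_i'\Big]>0. \tag{6}
$$

*In particular, $\eta$ is strictly convex.*

*Proof.* Applying (4) to the four ordered pairs formed from $r$ and $r'$, we obtain

$$
\|u_0(r)-u_0(r')\|^2=\sum_i\big[(r_i+r_i')\langle u_i(r),u_i(r')\rangle-r_id_i-r_i'd_i'\big].
$$

By the Cauchy–Schwarz inequality, it suffices to show that $u_0(r)\ne u_0(r')$.

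Suppose that they are equal. Since $G$ is nonsingular, $A_r=A_{r'}$. Comparing block columns gives $r_i\Sigma_r\hat c_i=r_i'\Sigma_{r'}\hat c_i$ for all $i$. Formula (5), used with $s=r$ and again at $r'$, then gives

$$
\Sigma_r=W_0+\sum_iW_i/r_i,\qquad\Sigma_{r'}=W_0+\sum_iW_i/r_i',
$$

with the same matrices $W_0>0$ and $W_i\ge0$. Exchanging $r$ and $r'$ if necessary, assume that $\kappa:=\max_ir_i'/r_i>1$, and let $j$ attain the maximum. Then $\kappa\Sigma_{r'}-\Sigma_r\ge(\kappa-1)W_0>0$. But this matrix annihilates $\hat c_j\ne0$, a contradiction.

Finally, (6) can be rearranged as

$$
-\sum_i(d_i-d_i')(r_i-r_i')>\sum_i(r_i+r_i')\big(\sqrt{d_i}-\sqrt{d_i'}\big)^2.
$$

Hence $\nabla\eta$ is strictly monotone. ∎

### B. On pairs of optimal allocations

We can now state our first main result.

**Theorem 1.**

1. *For any network, let $r=r^*(p,\rho)$ and $r'=r^*(p',\rho)$, where $p_i'<p_i$ and $p_j'=p_j$ for $j\ne i$. If $r_i>r_{\min}$, then*
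$$
r_i'>\sqrt{p_i/p_i'}\;r_i. \tag{7}
$$
2. *Let $r\ne r'$ be interior allocations, let $p,p'$ be positive, and set $\rho:=p^\top r$ and $\rho':=p'^\top r'$. There is a network, of some dimension, with $r=r^*(p,\rho)$ and $r'=r^*(p',\rho')$ if and only if*
$$
\sum_j\sqrt{p_jp_j'}\,(r_j+r_j')>2\sqrt{\rho\rho'}. \tag{8}
$$
*The network can then be taken to be a star.*

**Remark 1.** If $\rho=\rho'$ and only $p_i$ changes, the two sides of (8) differ by

$$
\big(\sqrt{p_i}-\sqrt{p_i'}\big)\big(\sqrt{p_i'}\,r_i'-\sqrt{p_i}\,r_i\big). \tag{9}
$$

So (8) reduces to (7). The factor in (7) is therefore best possible for every compression ratio and every interior starting allocation.

*Proof of item 1 and of the necessity of (8).* Let $r\ne r'$ be optimal for $p$ and $p'$, with multipliers $\mu$ and $\mu'$ in (3). Choose $o_j\in\{0,r_{\min}\}$, where $o_j=0$ is allowed only if both $r_j$ and $r_j'$ exceed $r_{\min}$. Set $\gamma:=r-o$ and $\gamma':=r'-o$.

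Replacing the coefficients $r,r'$ in (6) by $\gamma,\gamma'$ adds $\sum_jo_j(\sqrt{d_j}-\sqrt{d_j'})^2\ge0$ to the left side. Moreover, $d_j=\mu p_j$ whenever $\gamma_j>0$, and likewise for $\gamma'$. Hence

$$
\sqrt{\mu\mu'}\sum_j\sqrt{p_jp_j'}\,(\gamma_j+\gamma_j')>\mu\,p^\top\gamma+\mu'p'^\top\gamma'\ge2\sqrt{\mu\mu'}\sqrt{(p^\top\gamma)(p'^\top\gamma')}. \tag{10}
$$

The choice $o=0$ gives (8).

In item 1, we have $r\ne r'$ because both exhaust the capacity. Suppose first that $r_i'>r_{\min}$. Take $o_i=0$ and $o_j=r_{\min}$ for $j\ne i$. Then $p^\top\gamma=p'^\top\gamma'$, and (10) says that (9) is positive, which is (7).

Now decrease the $i$-th sample size continuously from $p_i$ to $p_i'$. As long as the optimal rate of sensor $i$ exceeds $r_{\min}$, it is at least $r_i$ by what we have just shown. By continuity it never reaches $r_{\min}$, so $r_i'>r_{\min}$ always holds. ∎

The sufficiency of (8) is proved at the end of Section IV.

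## IV. Solution of the Inverse Allocation Problem

A **table** is a list $(p^k,r^k)$, $k=1,\dots,m$, of positive vectors $p^k$ and pairwise distinct allocations $r^k$. A network **realizes** the table if $r^k=r^*(p^k,p^{k\top}r^k)$ for all $k$. The table is **robustly realizable** if, for all $\tilde p^k$ sufficiently close to $p^k$, some network realizes $(\tilde p^k,r^k)$. The network may depend on the $\tilde p^k$.

Consider the following linear conditions on symmetric $m\times m$ matrices $P_0,\dots,P_N$ and vectors $h,\mu\in\mathbb R^m$:

$$
P_0(k,l)+\sum_{i=1}^Nr_i^kP_i(k,l)=h_l\quad\text{for all }k,l, \tag{11}
$$

$$
0<P_i(k,k)\le\mu_kp_i^k\quad\text{for all } k \text{ and } i\ge1,\ \text{ with equality if }r_i^k>r_{\min}. \tag{12}
$$

**Theorem 2.**

1. *If some network realizes a table, then (11)–(12) have a solution with $P_0,\dots,P_N\ge0$.*
2. *A table is robustly realizable if and only if (11)–(12) have a solution with $P_0,\dots,P_N>0$. The realizing networks, whose dimensions are unrestricted, can then be taken to be stars.*

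The rest of this section is devoted to the proof.

### A. On static costs

A **static cost** is a function

$$
\eta_0(r)=h^\top\Big(P_0+\sum_ir_iP_i\Big)^{-1}h,\qquad P_0,\dots,P_N>0. \tag{13}
$$

In a network, each sensor sees only its own subsystem, the noises are independent, and the filter is causal. Stars nevertheless approximate every static cost.

**Proposition 2.** *For every static cost $\eta_0$ and all $R,\delta>0$, there is a star with $|\eta-\eta_0|\le\delta$ on $(0,R]^N$. For rational data, such a star with rational entries can be computed in polynomial time.*

The proof is in Appendix A.

### B. Analysis and proof of Theorem 2

Fix $r^1,\dots,r^m$. Let $\mathcal C\subset\mathbb R^{m\times N}$ be the set of arrays $(P_i(k,k))_{k,\,i\ge1}$ arising from positive semidefinite solutions of (11). Define $\mathcal C^\circ$ in the same way from positive definite solutions. Both are convex cones. Let $\mathcal N$ be the set of arrays $(d_i(r^k))$ of stars.

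**Lemma 2.** *The cone $\mathcal C^\circ$ is nonempty, open, dense in $\mathcal C$, and contained in $\mathcal N$.*

*Proof.* Choose a positive vector $a$ for which the numbers $t_k:=\sqrt{a^\top r^k}$ are distinct, and set

$$
P_0(k,l):=\frac1{t_k+t_l},\qquad P_i(k,l):=\frac{a_i}{t_kt_l(t_k+t_l)},\qquad h_l:=\frac1{t_l}. \tag{14}
$$

These satisfy (11). They are positive definite, being Gram matrices of nonzero multiples of the functions $e^{-t_kt}$. So $\mathcal C^\circ$ is nonempty. Adding small multiples of (14) to a semidefinite solution proves density. A small change of $P_i(k,k)$ can be compensated in (11) by changing $P_0(k,k)$, which proves openness.

Now take any positive definite solution of (11) and form (13). Condition (11) says that $(P_0+\sum_ir_i^kP_i)^{-1}h$ is the $k$-th coordinate vector. Hence

$$
-\partial\eta_0(r^k)/\partial r_i=P_i(k,k).
$$

By Proposition 2, $\eta_0$ is a pointwise limit of costs of stars. If differentiable convex functions converge pointwise to a differentiable function on an open convex set, their gradients converge [14, Thm. 25.7]. Thus $\mathcal C^\circ$ lies in the closure of $\mathcal N$.

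Finally, $\mathcal N$ is convex. Replacing $(G_i,c_i)$ by $(\lambda G_i,c_i/\lambda)$ for all $i$ multiplies $\eta$ by $\lambda^2$. Running two stars independently, and regarding their $i$-th subsystems as one subsystem, gives a star whose cost is the sum of the two costs. In finite dimensions, an open subset of the closure of a convex set lies in that set. Hence $\mathcal C^\circ\subset\mathcal N$. ∎

*Proof of Theorem 2.* For item 1, set $P_i(k,l):=\langle u_i(r^k),u_i(r^l)\rangle$ and $h_l:=\eta(r^l)$, and apply Lemma 1 and (3).

For item 2, let $\mathcal K(p)$ be the convex cone of positive arrays that satisfy (12) for some $\mu$. Entrywise multiplication by $\tilde p_i^k/p_i^k$ maps $\mathcal K(p)$ onto $\mathcal K(\tilde p)$.

If $\mathcal K(p)$ meets the open set $\mathcal C^\circ$, then so does $\mathcal K(\tilde p)$ for $\tilde p$ near $p$. Lemma 2 and (3) then provide a star that realizes $(\tilde p^k,r^k)$.

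Otherwise, the two cones can be separated. There is an array $\omega\ne0$ with $\omega\cdot d\le0$ on $\mathcal K(p)$ and $\omega\cdot d\ge0$ on $\mathcal C^\circ$, hence on $\mathcal C$. For $0<\tau<1$, set $\tilde p_i^k:=p_i^k(1-\tau\operatorname{sgn}\omega_i^k)$. Each $\tilde d\in\mathcal K(\tilde p)$ is the image of some $d\in\mathcal K(p)$, and

$$
\omega\cdot\tilde d=\omega\cdot d-\tau\sum_{k,i}|\omega_i^k|\,d_i^k<0.
$$

So $\mathcal K(\tilde p)$ misses $\mathcal C$. By item 1, no network realizes the perturbed table, however small $\tau$ is. ∎

*Proof of the sufficiency of (8).* Set $d_i:=p_i/\rho$, $d_i':=p_i'/\rho'$ and $b_i:=\kappa\sqrt{d_id_i'}$. Define

$$
\alpha:=\sum_ir_i'b_i-1,\qquad\alpha':=\sum_ir_ib_i-1.
$$

By (8), we can choose $\kappa\in(0,1)$ so that $\alpha+\alpha'>0$. The matrices

$$
P_i:=\begin{pmatrix}d_i&b_i\\b_i&d_i'\end{pmatrix},\qquad P_0:=\begin{pmatrix}\Lambda+\alpha&\Lambda\\\Lambda&\Lambda+\alpha'\end{pmatrix}
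$$

satisfy (11)–(12) with $h=(\Lambda+\alpha+1,\ \Lambda+\alpha'+1)$ and $\mu=(1/\rho,1/\rho')$. Since $\det P_0=\Lambda(\alpha+\alpha')+\alpha\alpha'$, they are all positive definite for large $\Lambda$. Theorem 2 now completes the proof of Theorem 1. ∎

## V. Universality and Complexity of the Optimal Allocation Map

We now let all samples have the same size, as in [1]. Inequality (8) becomes $\rho+\rho'>2\sqrt{\rho\rho'}$, which holds for any two different capacities. Longer tables yield no restriction either.

**Theorem 3.** *Fix $N\ge2$, $r_{\min}>0$ and $\epsilon>0$, and allow subsystems of any dimension.*

1. *For any $0\le\sigma_1<\dots<\sigma_m$ and any $\gamma^k\in\operatorname{Sp}[\sigma_k]$, there is a star with $f(\sigma_k)=\gamma^k$ for all $k$.*
2. *For any continuous curve $\gamma(\sigma)\in\operatorname{Sp}[\sigma]$ on $[0,\sigma_{\max}]$ and any $\delta>0$, there is a star with $\|f(\sigma)-\gamma(\sigma)\|\le\delta$ on $[0,\sigma_{\max}]$.*

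In particular, $\mathcal F$ can visit any finite sequence of nonempty sets of sensors in a prescribed order. One might still hope to replace weak coupling by an exact and efficient test for monotonicity. Unless P = NP, no such test handles arbitrary intervals of capacities.

**Theorem 4.** *Given a star with rational entries, a rational $r_{\min}$ and rationals $\sigma_1<\sigma_2$, it is coNP-hard to decide whether every entry of $f$ is nondecreasing on $[\sigma_1,\sigma_2]$. It is also coNP-hard to decide whether $\mathcal F$ is a filtration on that interval. Here $N$ and the dimensions are part of the input.*

### A. On costs defined by quadratic polynomials

Let $q_0,\dots,q_N$ be convex polynomials of degree at most two, such that $q_1,\dots,q_N$ have positive definite Hessians. Set

$$
\psi(r):=\max_y\Big[-q_0(y)-\sum_ir_iq_i(y)\Big]. \tag{15}
$$

**Lemma 3.** *Choose $\kappa$ such that $\min_yq_i(y)>-\kappa$ for all $i\ge1$. For every compact box $\mathcal B\subset(0,\infty)^N$ and every $\delta>0$, there are a star and a constant $\alpha$ such that*

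$$
\big|\eta(r)-\psi(r)+\kappa|r|-\alpha\big|\le\delta\quad\text{on }\mathcal B. \tag{16}
$$

*For rational data, the star can be computed in polynomial time.*

*Proof.* We may assume that $q_0(0)=0$. For $i\ge1$, let $\hat q_i(y_0,y)$ be the quadratic form with $\hat q_i(1,y)=q_i(y)+\kappa$. It is positive definite. Set

$$
\psi_\Lambda(r):=\max_{y_0,y}\Big[-q_0(y)-\sum_ir_i\hat q_i(y_0,y)-\Lambda(y_0-1)^2-\|y\|^2/\Lambda\Big].
$$

Then $\psi_\Lambda+\Lambda$ is a static cost. Let $y^*$ attain (15), and let $a:=\sum_ir_i\,\partial_{y_0}\hat q_i(1,y^*)$. We claim that

$$
-\|y^*\|^2/\Lambda\le\psi_\Lambda(r)-\psi(r)+\kappa|r|\le a^2/(4\Lambda).
$$

The lower bound follows by evaluating at $(1,y^*)$. The upper bound follows by replacing the concave function $-q_0-\sum_ir_i\hat q_i$ with its tangent plane at that point.

Both $y^*$ and $a$ are bounded on $\mathcal B$. For rational data the bounds have polynomially many bits, as does the inverse of each Hessian. It remains to choose $\Lambda$ accordingly and to apply Proposition 2. ∎

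Terms that depend only on $|r|$, such as $\kappa|r|-\alpha$, do not affect $f$.

### B. Proof of Theorem 3

For item 1, set $r^k:=\gamma^k+r_{\min}\mathbf 1$ and $p^k:=\mathbf 1$. The matrices (14) with $a=\mathbf 1$ satisfy (12), so Theorem 2 applies.

For item 2, take $q_0=\sum_k(t_ky_k^2-2b_ky_k)$ with $t_k\ge0$, and $q_i=\sum_k(y_k^2-2a_{ik}y_k)$. Then

$$
\psi(r)=\sum_k\frac{(b_k+\sum_ia_{ik}r_i)^2}{t_k+|r|}. \tag{17}
$$

Let $I:=[Nr_{\min},Nr_{\min}+\sigma_{\max}]$, and let $\bar r(\rho):=\gamma(\rho-Nr_{\min})+r_{\min}\mathbf 1$ for $\rho\in I$.

The functions $1/(t+\rho)$, $t>0$, span a dense subspace of $C(I)$. Indeed, differentiation in $t$ shows that their closed span contains all positive powers of $1/(1+\rho)$, and the Stone–Weierstrass theorem applies. Choose finitely many $t_k>0$ and $v_k\in\mathbb R^N$ such that $\sum_kv_k/(t_k+\rho)$ is uniformly close to $\bar r(\rho)/\rho$. The function

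$$
\psi(r)=\frac{\|r\|^2}{|r|}+\sum_k\frac{(\tau v_k^\top r-1/\tau)^2}{t_k+|r|}
$$

has the form (17). Expand the squares, take $\tau$ small, and apply Lemma 3. For any $\delta'>0$, we obtain a star and a function $\chi$ such that

$$
\Big|\eta(r)-\frac{\|r-\bar r(|r|)\|^2}{|r|}-\chi(|r|)\Big|\le\delta'
$$

for all allocations with $|r|\in I$. Comparing the optimum at capacity $\rho$ with $\bar r(\rho)$ gives $\|r^*(\mathbf 1,\rho)-\bar r(\rho)\|^2\le2\rho\delta'$. ∎

### C. Proof of Theorem 4

We construct a network whose optimality conditions evaluate an arithmetic circuit. As the capacity grows, the circuit tries every truth assignment of a formula.

Take a 3-CNF formula with $n_v$ variables and $n_c$ clauses. We may assume that the all-false assignment does not satisfy it. Set $\ell:=n_v+n_c+20$. For functions of $t\in[1/2,1]$, we use the submultiplicative norm $\|Y\|_*:=\sup|Y|+\sup|Y'|$.

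*Step 1: A polynomial that tests the formula.* The map $Q(x):=4x(1-x)$ satisfies $Q(\sin^2\alpha)=\sin^22\alpha$ and $Q(1-x)=Q(x)$. Hence its $\ell$-th iterate $Q^{\circ\ell}$ maps each of $[0,4^{1-\ell}]$ and $[1-4^{1-\ell},1]$ onto $[0,1]$. Set

$$
X_1(t):=2-2t,\qquad X_{k+1}:=Q^{\circ\ell}(X_k).
$$

By taking successive preimages, every point of $\{0,1\}^{n_v}$ is entrywise within $4^{1-\ell}$ of $(X_1,\dots,X_{n_v})(t)$ for some $t$. Represent each literal $\lambda$ by $X_k$ or $1-X_k$, and set

$$
\varphi:=\prod_{\text{clauses }C}\Big(1-\prod_{\lambda\in C}(1-\lambda)\Big),\qquad\Phi:=\varphi^{2^\ell}.
$$

Then $0\le\Phi\le1$ and $\Phi(1)=0$. If the formula is satisfiable, then $\Phi(t)\ge1-2^\ell\ell\,4^{1-\ell}\ge0.99$ for some $t$. If it is not, rounding the $X_k$ violates some clause, so $\varphi\le7/8$ everywhere. Since $|\varphi'|\le3\ell\,4^{\ell^2}$, we then have

$$
\|\Phi\|_*\le\big(1+3\ell\,2^\ell4^{\ell^2}\big)(7/8)^{2^\ell-1}\le0.01.
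$$

The function $\Phi$ is computed by a program of polynomial length $N\ge\ell$:

$$
Y_1=t,\qquad Y_j=g_j(Y_1,\dots,Y_{j-1}),\qquad Y_N=\Phi.
$$

Each gate $g_j$ is of the form $2-2y_1$, $1-y_a$, $y_ay_b$ or $Q(y_a)$. We have $0\le Y_j\le1$ and $|Y_j'|\le4^j$. Thus $B:=4^{N+2}$ bounds all the norms $\|Y_j\|_*$ and $\|\partial_jg_k(Y)\|_*$.

*Step 2: One sensor per gate.* Let $\tau:=B^{-4}$, and let $e_j(y):=y_j-g_j(y)$ for $j\ge2$. Define

$$
\bar q:=y_1^2+16\sum_{1<j<N}\tau^{j+1}y_j^2+\frac{\tau^N}{2N}y_N^2,
$$

$$
q_0:=-2y_1,\qquad q_1:=\bar q-\sum_{j\ge2}\tau^je_j,\qquad q_j:=\bar q+\tau^je_j\quad(j\ge2).
$$

The quadratic part of $e_j$ is at most $4\sum_{a<j}y_a^2$ in absolute value. For $i\ge1$, the quadratic part of $q_i$ is therefore at least $\bar q-8\sum_{a<N}\tau^{a+1}y_a^2\ge\bar q/2$. So these polynomials define a function $\psi$ by (15).

We find its minimizers explicitly. Set $s_1:=0$ and $s_N:=-\Phi/N$, and define

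$$
s_j:=-32\tau Y_j+\sum_{k>j}\tau^{k-j}s_k\,\partial_jg_k(Y)\qquad(1<j<N),
$$

$$
\frac1{\rho(t)}:=t-\frac12\sum_{k\ge2}\tau^ks_k\,\partial_1g_k(Y),\qquad\bar r_j(t):=\frac{\rho(t)}N\Big(1+Ns_j-\sum_ks_k\Big).
$$

Backward induction gives $\|s_j\|_*\le32\tau B+2\tau B^2\le3B^{-2}$ for $j<N$, and then $\|1/\rho-t\|_*\le B^{-2}$. Hence $\rho$ is strictly decreasing, $0.99\le\rho\le2.01$, and $|\rho/\rho'|\le1.1$. Up to errors of norm at most $6NB^{-2}$,

$$
\frac{N\bar r_j}\rho=1+\frac\Phi N\quad(j<N),\qquad\frac{N\bar r_N}\rho=1-\Phi+\frac\Phi N. \tag{18}
$$

In particular, $1/(3N^2)\le\bar r_j\le1$ for all $j$.

We have $|\bar r|=\rho$ and $\bar r_j-\bar r_1=\rho s_j$, so

$$
\sum_i\bar r_iq_i=\rho\Big(\bar q+\sum_{j\ge2}\tau^js_je_j\Big).
$$

The definitions of the $s_j$ and of $\rho$ say exactly that the gradient of $q_0+\sum_i\bar r_iq_i$ vanishes at $Y(t)$. Thus $Y(t)$ attains (15) at $\bar r(t)$. All the $e_j$ vanish at $Y(t)$, so the derivative $\partial\psi/\partial r_i=-q_i(Y(t))$ does not depend on $i$. Since $\psi$ is convex, $\bar r(t)$ minimizes it among positive vectors with $|r|=\rho(t)$.

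*Step 3: Passing to a network.* We regard $\bar r$ as a function of $\rho\in[\rho(1),\rho(1/2)]$. The following lemma is proved in Appendix B.

**Lemma 4.** *One can compute in polynomial time a rational star with the following property. For each such $\rho$, its cost has a minimizer $\tilde r(\rho)$ among positive vectors with $|r|=\rho$, and $\tilde r$ and $d\tilde r/d\rho$ are entrywise within $0.1/N$ of $\bar r$ and $d\bar r/d\rho$.*

Output this star, together with

$$
r_{\min}:=\frac1{2N},\qquad\sigma_1:=\rho(1)-\frac12,\qquad\sigma_2:=\rho(1/2)-\frac12.
$$

The endpoints are rationals of polynomial size, because $Y_j\in\{0,1\}$ for $j\ge2$ when $t\in\{1/2,1\}$.

Suppose that the formula is unsatisfiable. Then (18) gives $\|N\bar r_j/\rho-1\|_*\le0.02$, so $\bar r_j\ge0.9/N$ and $d\bar r_j/d\rho\ge0.9/N$. Hence $\tilde r$ is the optimal allocation, and every entry of $f$ is positive and increasing on $[\sigma_1,\sigma_2]$. Both properties in Theorem 4 hold.

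Suppose that the formula is satisfiable. Since $\Phi(1)=0$, all entries of $f(\sigma_1)$ are positive. At some larger capacity we have $\Phi\ge0.99$, so $\bar r_N\le0.12/N$ and $\tilde r_N<r_{\min}$. The optimal allocation there cannot be interior, for by strict convexity it would then equal $\tilde r$. So some entry of $f$ has dropped to zero, and both properties fail. ∎

## VI. Conclusions

We have studied the laws that optimal sampling rates obey at arbitrary coupling. Compressing the samples of a sensor that runs above its minimum rate raises that rate by more than the square root of the compression ratio. Raising the capacity can move the allocation along essentially any curve, and it is hard to recognize when that curve is monotone. The law and the test for realizability both come from the identity (4).

Our converse constructions use vector outputs, high sensor gains and widely separated time scales. They concern the location of the optimum, and do not show that a monotone allocation must incur a large error. We do not know which tables are realizable when the dimension of the subsystems is fixed.

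## References

[1] X. Chen, M.-A. Belabbas, and T. Başar, "Optimal capacity allocation for sampled networked systems," arXiv:1610.04893, 2016.

[2] A. I. Mourikis and S. I. Roumeliotis, "Optimal sensor scheduling for resource-constrained localization of mobile robot formations," *IEEE Trans. Robotics*, vol. 22, 2006.

[3] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[4] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, 2017.

[5] A. Liang, X. Mu, and V. Syrgkanis, "Dynamically aggregating diverse information," *Econometrica*, vol. 90, 2022.

[6] W. G. Cochran, *Sampling Techniques*, 3rd ed. Wiley, 1977.

[7] A. Mas-Colell, M. D. Whinston, and J. R. Green, *Microeconomic Theory*. Oxford University Press, 1995.

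[8] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, 1967.

[9] J. Agler, J. E. McCarthy, and N. J. Young, "Operator monotone functions and Löwner functions of several variables," *Annals of Mathematics*, vol. 176, 2012.

[10] G. Sagnol and E. Pauwels, "An unexpected connection between Bayes A-optimal designs and the group lasso," *Statistical Papers*, vol. 60, 2019.

[11] J. Mairal and B. Yu, "Complexity analysis of the lasso regularization path," in *Proc. ICML*, 2012.

[12] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoretical Computer Science*, vol. 31, 1984.

[13] D. Perrucci and J. Sabia, "Real roots of univariate polynomials and straight line programs," *J. Discrete Algorithms*, vol. 5, 2007.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

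## Appendix A

This appendix contains the proof of Proposition 2.

*The error as a quadratic form.* When $A$ is Hurwitz, $\Sigma_r$ is the error covariance of the best estimate of the stationary state from the infinite past. Define bounded operators between $L^2[0,\infty)$ spaces by

$$
(T_i\beta)(t):=\int_0^tG^\top e^{A^\top(t-s)}\hat c_i\,\beta(s)\,ds.
$$

For a vector $a$, let $\phi(t):=G^\top e^{A^\top t}a$. Estimate $a^\top x$ by weighting the increment $dz_i/\sqrt{r_i}$ of age $t$ with $\beta_i(t)$. The error variance is $\|\phi-\sum_iT_i\beta_i\|^2+\sum_i\|\beta_i\|^2/r_i$. Minimizing over the $\beta_i$ gives

$$
a^\top\Sigma_ra=\langle\phi,M^{-1}\phi\rangle,\qquad M:=I+\sum_ir_iT_iT_i^*. \tag{19}
$$

*The star.* By Cholesky factorization, write

$$
\eta_0(r)=b^\top y,\qquad y:=\Big(I+\sum_ir_iL_iL_i^\top\Big)^{-1}b,
$$

with $b\in\mathbb R^m$ and nonsingular $L_i$. Let $0<\theta\le\min(1,\epsilon)$. Define $\xi_i\in\mathbb R^m$ and $\zeta_i\in\mathbb R$ by

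$$
\begin{aligned}
\theta\,d\xi_1&=-\xi_1\,dt+dw_1', & d\zeta_1&=(-\tfrac12\zeta_1+b^\top\xi_1)\,dt+\theta\,dw_1'',\\
\theta\,d\xi_i&=(\xi_1-\xi_i)\,dt+\theta\,dw_i', & d\zeta_i&=-\tfrac12\zeta_i\,dt+\theta\,dw_i''\qquad(i\ge2),
\end{aligned}
$$

where $w_i=(w_i',w_i'')$. Take as states $x_1:=(\theta\xi_1,\zeta_1)$ and $x_i:=(\theta^3\xi_i,\zeta_i)$ for $i\ge2$. Take as outputs $c_i^\top x_i:=(L_i^\top\xi_i,\theta\zeta_i)$. The coupling blocks $\epsilon A_{i1}$ have norm $\theta$, so this is a star.

Every state coordinate other than $\zeta_1$ has stationary variance at most $\theta$. Together these coordinates contribute at most $N(m+1)\theta$ to $\eta$.

*The error in $\zeta_1$.* Below, implied constants are bounded by a fixed polynomial in $N$, $R$, $\|b\|$ and $\max_i\|L_i\|$. Let $F$ be the causal convolution with transfer function $1/(1+\theta s)$, and let $v(t):=e^{-t/2}$. Then

$$
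\|v\|=1,\qquad\|F\|\le1,\qquad F^*v=\frac v{1+\theta/2},\qquad\|Fv-v\|\le\sqrt\theta.
$$

The last bound holds because the Fourier transform of $Fv-v$ has modulus at most $\theta/\sqrt{1+\theta^2\omega^2}$.

Let $\iota$ be the inclusion of the $w_1'$ coordinates among all noise coordinates. Split $\beta=(\beta',\beta'')$ according to the two parts of an output. The equations of the star give

$$
\phi=\iota b\,Fv+O(\theta),\qquad T_i\beta=\iota L_iF^{k_i}\beta'+O(\theta)\|\beta\|,
$$

with $k_1=1$ and $k_i=2$ for $i\ge2$. Since $\|y\|\le\|b\|$, it follows that

$$
M(\iota yv)=\iota\Big(I+\sum_ir_iL_iL_i^\top\Big)y\,v+O(\sqrt\theta)=\phi+O(\sqrt\theta).
$$

As $M\ge I$, we obtain $M^{-1}\phi=\iota yv+O(\sqrt\theta)$. Therefore $\langle\phi,M^{-1}\phi\rangle=b^\top y+O(\sqrt\theta)$, which proves the approximation.

For rational data, these bounds allow a rational $\theta$ with polynomially many bits. The quantity $b^\top y$ is locally Lipschitz in $b$ and the $L_i$, with a constant of the same polynomial kind. It therefore suffices to compute the Cholesky factors to polynomially many bits, keeping their diagonals nonzero. ∎

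## Appendix B

This appendix contains the proof of Lemma 4. Apply Lemma 3 on $\mathcal B:=[1/(12N^2),2]^N$, with an accuracy $\delta\le1$ to be chosen. Call a quantity *moderate* if it is at most $2^{\operatorname{poly}(N)}$, independently of $\delta$. We may take $\kappa$ moderate. Let $U$ be the neighborhood of radius $1/(6N^2)$ of the curve $\bar r$. Both $U$ and $U/2$ lie in $\mathcal B$.

*Curvature of $\psi$.* The matrix $W:=\sum_ir_i\nabla^2q_i$ and its inverse have moderate norm on $\mathcal B$. Hence the derivatives of $\psi$ up to order three are moderate there. We have $\nabla^2\psi=J^\top W^{-1}J$, where the columns of $J$ are the gradients $\nabla q_i$ at the maximizer in (15). Along the curve, for $v\perp\mathbf 1$,

$$
Jv=\sum_{j\ge2}\tau^j(v_j-v_1)\nabla e_j(Y),\qquad\sum_j(v_j-v_1)^2\ge\|v\|^2.
$$

The matrix $(\partial_ae_j(Y))_{a,j\ge2}$ is unit triangular with entries bounded by $4$, so its inverse has moderate norm. Thus $v^\top\nabla^2\psi\,v\ge\lambda\|v\|^2$ along the curve for $v\perp\mathbf 1$, with $1/\lambda$ moderate.

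*Third derivatives of $\eta$.* In (19), write $M=I+TT^*$ with $T:=[\sqrt{r_1}T_1,\dots,\sqrt{r_N}T_N]$. The derivative of $M$ in a direction $v$ is $T\operatorname{diag}(v_i/r_i)T^*$, and $\|T^*M^{-1}T\|\le1$. Summed over the state coordinates, $\|T^*M^{-1}\phi\|^2$ equals $\sum_ir_id_i(r)$. Differentiating (19) three times therefore gives

$$
|\partial_v^3\eta(r)|\le6\max_i|v_i/r_i|^3\sum_ir_id_i(r).
$$

By convexity, $\sum_ir_id_i(r)\le2\big(\eta(r/2)-\eta(r)\big)$. This is moderate on $U$ by (16), since $\alpha$ cancels.

*Comparison of the minimizers.* Take central second differences of the error in (16), with step $\delta^{1/3}$. On the neighborhood of the curve of half the radius, $\|\nabla^2\eta-\nabla^2\psi\|$ is then at most a moderate multiple of $\delta^{1/3}$.

Within the hyperplane $|r|=\rho$, consider the sphere of radius $\delta^{1/3}$ about $\bar r(\rho)$. For small $\delta$, the values of $\psi$ on this sphere exceed $\psi(\bar r(\rho))$ by at least $\lambda\delta^{2/3}/4>2\delta$. By (16) and strict convexity, $\eta$ has a unique minimizer $\tilde r(\rho)$ on the positive part of the hyperplane, and it lies inside the sphere.

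By the implicit function theorem, the derivatives of $\bar r$ and $\tilde r$ solve

$$
\mathbf 1^\top\dot r=1,\qquad H\dot r\in\mathbb R\mathbf 1,
$$

with $H=\nabla^2\psi(\bar r)$ and $H=\nabla^2\eta(\tilde r)$, respectively. These two matrices have moderate norm and differ by at most a moderate multiple of $\delta^{1/3}$. For small $\delta$, both are at least $\lambda/2$ on $\mathbf 1^\perp$. Hence the two derivatives also differ by at most a moderate multiple of $\delta^{1/3}$.

Each smallness requirement above, and the accuracy $0.1/N$, holds once $1/\delta$ exceeds a moderate bound. We can thus take $\delta=2^{-\operatorname{poly}(N)}$, and Lemma 3 produces the star in polynomial time. ∎
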